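\documentclass[11pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bS}{\mathbf S}
\newcommand{\bF}{\mathbf F}
\newcommand{\bK}{\mathbf K}
\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bc}{\mathbf c}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\bLam}{\boldsymbol\Lambda}
\newcommand{\bTheta}{\boldsymbol\Theta}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
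\DeclareMathOperator{\abssep}{abssep}

\title{A short proof of the distance bound\\ for goal-oriented POD subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of a theorem of Carlberg, Forstall, and Tuminaro on proper orthogonal decomposition (POD). The theorem bounds the distance between two POD subspaces of equal dimension that share their snapshots but differ in weights and metric. It requires that one weighted snapshot matrix have full column rank and that a spectral separation be positive. The original proof combines a perturbation theorem for nonnormal matrices with a theorem on the distortion of subspace angles. We use neither. Instead, we assign to each vector of one subspace an explicit approximant in the other, and we read off the error from a single matrix identity. This recovers the bound with its original constant. It also gives a sharper bound in which the full-rank hypothesis is weakened to nonvanishing of the corresponding weights.
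\end{abstract}

\section{Introduction}

This work concerns the sensitivity of a POD subspace to the weights and the metric that define it. The question arises in solving sequences of symmetric-positive-definite linear systems by Krylov-subspace recycling, where vectors saved from earlier solves must periodically be compressed to a small subspace.

A common compression keeps approximate eigenvectors \cite{Parks}. Carlberg, Forstall, and Tuminaro \cite{CFT} proposed using goal-oriented POD \cite{CF} instead. By short triangle-inequality estimates, they identified `ideal' weights and metrics for which POD minimizes an upper bound on the error in the next solve. These ingredients are impractical to compute, so their method uses substitutes. Their main perturbation result \cite[Theorem 3.5]{CFT} bounds the distance between the resulting computable subspace and the ideal one. That theorem is our subject.

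Bounds of this type descend from the $\sin\Theta$ theorem of Davis and Kahan \cite{DK}, who estimated the angle between eigenspaces through a Sylvester equation. Li \cite{Li} adapted the technique to congruence perturbations, of which a change of nonzero weights is an instance. Grubi\v{s}i\'c, Truhar, and Veseli\'c \cite{GTV} adapted it to positive-definite matrix pairs. Ipsen \cite{Ipsen00,Ipsen03} treated nonnormal matrices, and Lyu and Wang \cite{LW} examined the condition numbers that appear in that setting. The only earlier proof of the POD bound known to us is the original one. It applies a theorem of Ipsen in the space of snapshot coefficients and then transfers the resulting angle to the state space by a proposition from Watkins's book \cite{Watkins}.

We observe that the intermediate angle, which both cited results serve to handle, is never needed. Our contributions are as follows.
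\begin{itemize}
\item We prove \cite[Theorem 3.5]{CFT}, with the same hypotheses and constant, from the POD eigenvalue equations and elementary norm inequalities (Theorem \ref{thm:main}).
\item We obtain from the same lines a sharper bound that does not involve the condition number of the weighted snapshot matrix. It permits linearly dependent snapshots, provided that the ideal weights are nonzero (Corollary \ref{cor:sharp}).
\end{itemize}
The Sylvester-equation step in our proof is the classical device of Ref.~\cite{DK}, and the rescaled eigenvector matrix to which we apply it already appears in Ref.~\cite{CFT}. What we add is the direct route from that equation to the POD subspaces.

Section \ref{sec:formulation} fixes the setting and reviews the original proof. Section \ref{sec:results} states the results, Section \ref{sec:example} tests their sharpness, and Section \ref{sec:conclusions} summarizes. The complete proofs are in Appendix \ref{app:proofs}. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a matrix $\mathbf A$ of full column rank, $\smin(\mathbf A):=\min_{\|\bc\|=1}\|\mathbf A\bc\|$ and $\kappa(\mathbf A):=\|\mathbf A\|/\smin(\mathbf A)$. Theorem numbers in Ref.~\cite{CFT}, and our comments on its proof, refer to the arXiv version.

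\section{Problem formulation}\label{sec:formulation}

\subsection{Goal-oriented POD}

Let $\bS\in\mathbb R^{n\times s}$ be a snapshot matrix. For $i\in\{a,b\}$, let $\bGam^i\in\mathbb R^{s\times s}$ be a diagonal matrix of weights, and let $\bTheta^i\in\mathbb R^{n\times n}$ be a symmetric-positive-semidefinite metric. In the application, $a$ labels the ideal ingredients and $b$ the computable ones. We write $\bDelta:=\bTheta^a-\bTheta^b$.

POD diagonalizes the symmetric matrix
\begin{equation}\label{eq:evd}
\bK^i:=\bGam^i\bS^T\bTheta^i\bS\bGam^i
=\bV^i\bLam^i[\bV^i]^T+\bV^i_\perp\bLam^i_\perp[\bV^i_\perp]^T.
\end{equation}
Here, $[\bV^i\ \ \bV^i_\perp]$ is orthogonal, the eigenvalues are $\lambda^i_1\ge\cdots\ge\lambda^i_s\ge0$, and
\[
\bLam^i:=\diag(\lambda^i_1,\ldots,\lambda^i_y),\qquad
\bLam^i_\perp:=\diag(\lambda^i_{y+1},\ldots,\lambda^i_s).
\]
The POD basis of size $y$ is $\bS\bGam^i\bV^i[\bLam^i]^{-1/2}$ \cite[Eq.~(3.4)]{CFT}. This definition presupposes $\lambda^i_y>0$, which we assume throughout. The basis is $\bTheta^i$-orthonormal, so the POD subspace
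\[
\cU^i:=\range(\bS\bGam^i\bV^i)
\]
has dimension $y$. If $y=s$, both subspaces equal $\range(\bS)$, so we take $1\le y<s$.

\subsection{Distance and separation}\label{sec:distance}

The distance between two $y$-dimensional subspaces is the sine of their largest principal angle,
\[
d(\cU,\cV):=\max_{\bu\in\cU,\ \|\bu\|=1}\ \min_{\bv\in\cV}\|\bu-\bv\|.
\]
It is symmetric: for orthonormal bases $\mathbf P$ and $\mathbf Q$ of the two subspaces, $1-d^2$ is the square of the smallest singular value of the square matrix $\mathbf Q^T\mathbf P$, which transposition does not change.

The separation between the discarded $a$-eigenvalues and the retained $b$-eigenvalues is
\begin{equation}\label{eq:sep}
\delta:=\abssep(\bLam^a_\perp,\bLam^b)
:=\min_{\|\bZ\|=1}\|\bLam^a_\perp\bZ-\bZ\bLam^b\|,
\end{equation}
where $\bZ$ ranges over $\mathbb R^{(s-y)\times y}$. The bounds below have $\delta$ in the denominator, so they make an assertion only when $\delta>0$.

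\subsection{The original two-step proof}\label{sec:original}

The proof in \cite[Appendix B]{CFT} sets $\mathbf D:=[\bGam^a]^{-1}\bGam^b$ and proceeds as follows.
\begin{enumerate}
\item It regards the generally nonnormal matrix $\mathbf D\bK^b\mathbf D^{-1}$ as a perturbation of $\bK^a$. Ipsen's theorem for diagonalizable matrices then bounds the distance between $\range(\bV^a)$ and $\range(\mathbf D\bV^b)$ in $\mathbb R^s$. Deriving such a theorem takes a Sylvester equation, a formula for the sines of the principal angles, and an orthonormalization of the eigenvector bases; compare \cite[Section 3.2]{LW}.
\item It completes $\bS\bGam^a$ to a nonsingular $n\times n$ matrix. It then applies \cite[Proposition 2.6.14]{Watkins}, by which a nonsingular map enlarges subspace distances by at most its condition number.
\end{enumerate}

Two details of this route need repair. Step 1 inverts $\bGam^b$, although the theorem allows zero $b$-weights. Step 2 asserts that appending an orthonormal basis of the orthogonal complement preserves the condition number of $\bS\bGam^a$. For $s<n$, this holds only if $\smin(\bS\bGam^a)\le1\le\|\bS\bGam^a\|$, so in general the appended columns must be rescaled. Neither issue arises in our argument, which confirms the theorem as stated.

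\section{Distance between POD subspaces}\label{sec:results}

When $\bGam^a$ is invertible, we abbreviate the quantities that enter the bound by
\begin{gather*}
\bF:=\bS\bGam^a,\qquad \bX:=[\bGam^a]^{-1}\bGam^b\bV^b,\\
\varepsilon:=\bigl\|(\bGam^b+\bGam^a)(\bGam^b-\bGam^a)[\bGam^a]^{-1}\bS^T\bTheta^b\bF\bigr\|
+\|\bDelta\|\,\|\bF\|^2.
\end{gather*}
Thus, $\bF\bV^a$ is a basis of $\cU^a$ and $\bF\bX=\bS\bGam^b\bV^b$ is a basis of $\cU^b$. In particular, $\bX$ has full column rank. Note that $\bGam^a$ is invertible whenever $\bS\bGam^a$ has full column rank.

\begin{theorem}[{Carlberg, Forstall, and Tuminaro \cite[Theorem 3.5]{CFT}}]\label{thm:main}
In the setting of Section \ref{sec:formulation}, if $\bS\bGam^a$ has full column rank and $\delta>0$, then
\begin{equation}\label{eq:main}
d(\cU^a,\cU^b)\le\kappa(\bF)\,\kappa(\bX)\,\frac{\varepsilon}{\delta}.
\end{equation}
\end{theorem}

The proof in Appendix \ref{app:proofs} rests on the fact that any approximant, optimal or not, gives an upper bound on a distance. We expand a vector of $\cU^b$ in the $a$-modes, i.e., the columns of $\bF[\bV^a\ \ \bV^a_\perp]$, and keep the first $y$ terms. The discarded coefficients are given by the matrix $[\bV^a_\perp]^T\bX$, which definition \eqref{eq:sep} bounds directly. Both condition numbers come from one crude estimate in the last line. Omitting that estimate gives the following result.

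\begin{corollary}\label{cor:sharp}
In the setting of Section \ref{sec:formulation}, suppose that $\bGam^a$ is invertible and $\delta>0$; the columns of $\bS$ may be linearly dependent. Then
\begin{equation}\label{eq:sharp}
d(\cU^a,\cU^b)
\le\frac{\|\bF\bV^a_\perp\|}{\smin(\bF\bX)}\,\frac{\|\bX\bLam^b-\bK^a\bX\|}{\delta}
\le\frac{\|\bF\bV^a_\perp\|\,\|\bX\|}{\smin(\bF\bX)}\,\frac{\varepsilon}{\delta}.
\end{equation}
\end{corollary}

\begin{remark}
We record two consequences.

\noindent\textit{Comparison of the bounds.} If $\bF$ has full column rank, then \eqref{eq:sharp} is never worse than \eqref{eq:main}, because $\|\bF\bV^a_\perp\|\le\|\bF\|$ and $\smin(\bF\bX)\ge\smin(\bF)\smin(\bX)$.

\noindent\textit{Explicit gaps.} The triangle inequality in \eqref{eq:sep} gives
\[
\delta\ge\max\{\lambda^b_y-\lambda^a_{y+1},\ \lambda^a_s-\lambda^b_1\}.
\]
When this maximum is positive, it may replace $\delta$ in both results. This recovers the strongly separated variant in \cite[Remark 2]{CFT}, which is obtained there by a further appeal to Ref.~\cite{Ipsen00}.
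\end{remark}

\section{Example}\label{sec:example}

\subsection{Problem description}

Let $n=s=2$, $y=1$, $\bp=(1,1)^T/\sqrt2$, and $\bq=(1,-1)^T/\sqrt2$. For $k>0$ and $0<t\le1$, take
\[
\bS=\bp\bp^T+k\bq\bq^T,\quad
\bTheta^a=\bTheta^b=\bp\bp^T,\quad
\bGam^a=\mathbf I,\quad
\bGam^b=\diag(\sqrt{1+t},\sqrt{1-t}).
\]
Then $\bK^a=\bp\bp^T$ and $\bK^b=(\bGam^b\bp)(\bGam^b\bp)^T$ both have eigenvalues $1$ and $0$. We may take $\bV^a=\bp$, $\bV^a_\perp=\bq$, and $\bV^b=\bGam^b\bp$, so that
\[
\bX=\bp+t\bq,\quad \bF\bX=\bp+kt\bq,\quad
\bX\bLam^b-\bK^a\bX=t\bq,\quad \varepsilon=t,\quad \delta=1.
\]

\subsection{Bound comparison}

The exact distance is $kt/\sqrt{1+k^2t^2}$, and the first inequality in \eqref{eq:sharp} is an equality. This includes the case $t=1$, in which a $b$-weight vanishes.

Bound \eqref{eq:main} evaluates to $t\max\{k,1/k\}$. For each $k\ge1$, its ratio to the exact distance tends to one as $t\to0$. Hence the factor $\kappa(\bF)$ in Theorem \ref{thm:main} cannot be replaced by a smaller function of $\kappa(\bF)$ alone. For $k<1$, bound \eqref{eq:main} exceeds the distance by a factor of at least $1/k^2$, so the gain from Corollary \ref{cor:sharp} can be arbitrarily large.

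\section{Conclusions}\label{sec:conclusions}

The POD distance bound of Ref.~\cite{CFT} follows from one residual identity and one truncated expansion. The argument needs no similarity transformation, orthonormalization, basis completion, or cited perturbation theorem. With the smaller prefactor of Corollary \ref{cor:sharp}, it also covers linearly dependent snapshots when the $a$-weights are nonzero.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiplying $\bV^b\bLam^b=\bK^b\bV^b$ on the left by $[\bGam^a]^{-1}\bGam^b$, and inserting $\bTheta^a=\bTheta^b+\bDelta$ in the definition of $\bK^a$, gives respectively
\[
\bX\bLam^b=[\bGam^a]^{-1}[\bGam^b]^2\bS^T\bTheta^b\bF\bX,\qquad
\bK^a\bX=\bGam^a\bS^T\bTheta^b\bF\bX+\bF^T\bDelta\bF\bX.
\]
Because diagonal matrices commute, the difference is
\begin{equation}\label{eq:residual}
\bR:=\bX\bLam^b-\bK^a\bX
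=\Bigl((\bGam^b+\bGam^a)(\bGam^b-\bGam^a)[\bGam^a]^{-1}\bS^T\bTheta^b\bF-\bF^T\bDelta\bF\Bigr)\bX.
\end{equation}
Set $\bZ:=[\bV^a_\perp]^T\bX$. By \eqref{eq:evd}, we have $[\bV^a_\perp]^T\bR=\bZ\bLam^b-\bLam^a_\perp\bZ$. The definitions of $\delta$ and $\varepsilon$ therefore give
\begin{equation}\label{eq:Z}
\delta\|\bZ\|\le\|\bR\|\le\varepsilon\|\bX\|.
\end{equation}
Now let $\bu=\bF\bX\bc$ be any unit vector of $\cU^b$, and take $\bv:=\bF\bV^a[\bV^a]^T\bX\bc\in\cU^a$. Then
\begin{equation}\label{eq:error}
\bu-\bv=\bF\bigl(\mathbf I-\bV^a[\bV^a]^T\bigr)\bX\bc=\bF\bV^a_\perp\bZ\bc.
\end{equation}
Since $1=\|\bF\bX\bc\|\ge\smin(\bF)\smin(\bX)\|\bc\|$, we conclude that
\[
\|\bu-\bv\|\le\|\bF\|\cdot\frac{\varepsilon\|\bX\|}{\delta}\cdot\frac{1}{\smin(\bF)\smin(\bX)}
=\kappa(\bF)\,\kappa(\bX)\,\frac{\varepsilon}{\delta}.
\]
This bounds $d(\cU^b,\cU^a)$, which equals $d(\cU^a,\cU^b)$.
\end{proof}

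\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Relations \eqref{eq:residual}--\eqref{eq:error} use the invertibility of $\bGam^a$ but not the rank of $\bS$. In \eqref{eq:error}, estimate $\|\bu-\bv\|\le\|\bF\bV^a_\perp\|\,\|\bZ\|\,\|\bc\|$ and $\|\bc\|\le1/\smin(\bF\bX)$. The two inequalities in \eqref{eq:Z} then give the two bounds in \eqref{eq:sharp}.
\end{proof}

\end{document}
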